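# Zero entries of eigenvectors of symmetric tridiagonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric tridiagonal matrix with nonzero off-diagonal entries, the zero entries of the eigenvectors are exactly the places where sign invariancy fails under arbitrarily narrow interval uncertainty. We ask how many such places there can be. In $r$ coordinates of the $m\ge2$ leading eigenvectors, the maximum over matrices of all orders is $m\min\{m,r^{2/3}\}$, up to absolute constant factors. In particular, the whole eigenvector matrix of order $n$ has at most $\frac32n^{5/3}$ zeros. For this special case we do not determine the exponent, but we construct matrices with $\Omega(n^{3/2})$ zeros, even within any fixed distance of a Toeplitz matrix, which itself has at most $n^{1+o(1)}$.

## 1 Introduction

Let $A$ be a *Jacobi matrix*, that is, a real matrix

$$
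A=\begin{pmatrix}
a_1&b_2&&\\
b_2&a_2&\ddots&\\
&\ddots&\ddots&b_n\\
&&b_n&a_n
\end{pmatrix},\qquad b_2,\dots,b_n>0 .
$$

Its eigenvalues $\lambda_1>\dots>\lambda_n$ are simple. We normalize the unit eigenvectors $x^1,\dots,x^n$ by $x^k_1>0$. Negative off-diagonal entries can be made positive by a diagonal $\pm1$ similarity, which does not move the zeros of the eigenvectors.

Suppose that the entries of $A$ vary in intervals. Hladík [7] obtains the exact eigenvalue ranges from the signs of the eigenvectors of the midpoint matrix. He assumes that these signs stay constant over the interval matrix, a property called *sign invariancy* (see also [2]). He also relates its failure to zero entries, and he counts the candidate zero patterns of one eigenvector.

Our question concerns many eigenvectors of the same matrix. *At how many positions can sign invariancy fail, however narrow the intervals are?* By Proposition 2 below, these positions are the pairs $(i,k)$ with $x^k_i=0$. For $S\subseteq\{1,\dots,n\}$ and $m\le n$, put

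$$
z(A;m,S):=\#\{(i,k);\ i\in S,\ k\le m,\ x^k_i=0\}.
$$

Let $Z(m,r)$ be the maximum of this number over all Jacobi matrices of order at least $m$ and all $S$ with $|S|\le r$. In mechanical terms, we place $r$ sensors on a chain of masses and springs, and count how often a sensor sits at a node of one of the first $m$ modes. We write $z(A)$ for the number of zeros in the whole eigenvector matrix.

Single columns and rows of the eigenvector matrix are well understood. By the oscillation theory of Gantmacher and Krein [4], $x^k$ has at most $\min\{k-1,n-k\}$ zeros. The zeros in row $i$ correspond to common roots of two orthogonal polynomials. There are at most $\min\{i-1,n-i\}$ of them, and Gibson [5] showed that any one row can attain this bound. Summing either bound gives about $n^2/4$. Reconstruction of a chain from one or two modes is treated by Gladwell [6]. We know of no earlier subquadratic bound on $z(A)$ valid for all Jacobi matrices.

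We show that $Z(m,r)$ has the order of $m\min\{m,r^{2/3}\}$ for all $m\ge2$ and $r\ge1$ (Theorem 1). Toeplitz matrices give at most $2m\sqrt r$. The matrices that prove sharpness have order much larger than $m$ and $r$, so the case $m=r=n$ needs other constructions. There we place the maximum of $z(A)$ between constant multiples of $n^{3/2}$ and $n^{5/3}$ (Theorem 2), and we reach the order $n^{3/2}$ near Toeplitz matrices (Theorem 3).

## 2 Preliminaries

We denote by $A_{(i,j)}$ the principal submatrix on the indices strictly between $i$ and $j$. The characteristic polynomial of the leading principal submatrix of order $j$ is $\chi_j$, with $\chi_0=1$. For a symmetric matrix $B$, let $\nu(B,\mu)$ be the number of its eigenvalues that are at least $\mu$, counted with multiplicity.

We use the following standard facts; see [9], and [1] for the last one.

- **Interlacing.** If $B$ arises from a symmetric matrix $A$ by deleting $d$ rows and the same columns, then $\nu(B,\mu)\le\nu(A,\mu)\le\nu(B,\mu)+d$.
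- **Derivatives.** A simple eigenvalue is a smooth function of the entries. Its derivative with respect to $a_j$ is $x_j^2$, where $x$ is the unit eigenvector.
- **Inverse problem.** For distinct reals $\gamma_1,\dots,\gamma_M$, there is a Jacobi matrix $C$ of order $M$ with these eigenvalues and with $e_1^T(\mu I-C)^{-1}e_1=\frac1M\sum_j(\mu-\gamma_j)^{-1}$.

We pad eigenvectors with $x_0=x_{n+1}=0$ and put $b_1=b_{n+1}=1$.

**Proposition 1.** *Let $(y_i,\dots,y_j)\ne0$ satisfy $y_i=0$ and*

$$
b_ly_{l-1}+a_ly_l+b_{l+1}y_{l+1}=\mu y_l,\qquad i<l<j. \tag{1}
$$

*Then $y_j=0$ if and only if $\mu$ is an eigenvalue of $A_{(i,j)}$.*

*Proof.* Two consecutive zeros would force $y=0$, so $y_{i+1}\neq0$. Induction on $j$, with the three-term recurrence for tridiagonal determinants, gives

$$
y_j=y_{i+1}\,\frac{\det(\mu I-A_{(i,j)})}{b_{i+2}\cdots b_j}.\qquad\square
$$

In particular, $x^k_i$ has the sign of $\chi_{i-1}(\lambda_k)$.

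**Proposition 2.** *Let $\boldsymbol A$ be the symmetric tridiagonal interval matrix whose midpoint is a Jacobi matrix $A$ and whose $2n-1$ intervals have radius $\varepsilon$. For all sufficiently small $\varepsilon>0$, the sign of $x^k_i$ is nonconstant on $\boldsymbol A$ if and only if $x^k_i=0$ at $A$.*

*Proof.* Nonzero entries keep their signs by continuity. Suppose $x^k_i=0$. Then $1<i<n$, and $\lambda_k$ is a root of $\chi_{i-1}$, necessarily a simple one. Changing $a_n$ does not affect $\chi_{i-1}$, while $\partial\lambda_k/\partial a_n=(x^k_n)^2>0$. Hence arbitrarily small changes of $a_n$ give $\chi_{i-1}(\lambda_k)$ both signs. $\square$

## 3 Counting zero entries

An eigenvector with many zeros has many short stretches between them, and a short stretch can serve only a few eigenvectors. The resulting count is of the kind Jarník [8] used for lattice points on convex curves.

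**Proposition 3.** *For every Jacobi matrix $A$ and every set $S$ of $r\geq1$ indices,*

$$
z(A;m,S)\le\min\left\{\binom m2,\ \frac32\,m\,r^{2/3}\right\}.
$$

*Proof.* Write $S=\{i_1<\dots<i_r\}$, and put $i_0=0$ and $i_{r+1}=n+1$. For $s<t$, call $(s,t)$ a *gap* of $x^k$ of length $t-s$ if $x^k$ vanishes at $i_s$ and $i_t$, but at no $i_u$ with $s<u<t$. If $x^k$ has $z_k$ zeros in $S$, then it has $z_k+1$ gaps, of total length $r+1$. By Proposition 1, $\lambda_k$ is an eigenvalue of $A_{(i_s,i_t)}$ for each of them.

The direct sum of these $z_k+1$ blocks is a principal submatrix of $A$. Interlacing gives $z_k+1\le\nu(A,\lambda_k)=k$, and summing over $k\le m$ proves the first bound.

Let $g_d$ be the total number of gaps of length $d$ of $x^1,\dots,x^m$. Since the eigenvalues are distinct, a given pair $(s,s+d)$ is a gap of at most $\nu(A_{(i_s,i_{s+d})},\lambda_m)$ of these vectors. Let $s$ run through one residue class modulo $d$. The direct sum of the corresponding blocks is again a principal submatrix of $A$, so this class contributes at most $\nu(A,\lambda_m)=m$. Therefore

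$$
g_d\le dm .
$$

Put $z:=z(A;m,S)$. We have $\sum_d g_d=z+m$ and $\sum_d dg_d=m(r+1)$. For every positive integer $L$, it follows that

$$
L(z+m)=m(r+1)+\sum_d(L-d)g_d\le m(r+1)+m\sum_{d<L}d(L-d).
$$

The last sum equals $(L^3-L)/6$, so

$$
z\le m\left(\frac rL+\frac{L^2-1}6\right).
$$

Take $L=\lceil r^{1/3}\rceil$. Then $r/L\le r^{2/3}$ and $L^2-1\le r^{2/3}+2r^{1/3}\le3r^{2/3}$, which proves the second bound. $\square$

## 4 Sharpness in the general case

We first show that solutions of (1) with distinct values of $\mu$ can all be turned into eigenvectors at once. This costs one new row per solution at each end of the matrix. The step is an instance of boundary Nevanlinna–Pick interpolation, and we prove it directly.

**Proposition 4.** *Let $B$ be a Jacobi matrix of order $N\ge2$, and let $\mu_1,\dots,\mu_M$ be distinct reals. Let $y^1,\dots,y^M$ be nonzero vectors such that $(B-\mu_tI)y^t$ vanishes in rows $2,\dots,N-1$.*

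*By changing the last diagonal entry of $B$ and appending $M$ rows and columns, one can obtain a Jacobi matrix $\hat B$ and extensions $\hat y^t$ of $y^t$ such that $(\hat B-\mu_tI)\hat y^t$ vanishes in every row after the first. Its first row is that of $(B-\mu_tI)y^t$.*

*Proof.* The entries $y^t_{N-1}$ and $y^t_N$ are not both zero. So we can choose $a_N$ such that

$$
\rho_t:=(\mu_t-a_N)y^t_N-b_Ny^t_{N-1}\ne0\qquad\text{for all }t.
$$

Put $u^*_t:=y^t_N/\rho_t$, and define

$$
H_t(u,\varepsilon):=\frac{u_t}{1+\varepsilon u_t\sum_{j\ne t}(\mu_t-\mu_j+\varepsilon u_j)^{-1}},\qquad t=1,\dots,M.
$$

The map $H$ is smooth near $(u^*,0)$, and $H(u,0)=u$. By the implicit function theorem, for small $\varepsilon>0$ there is $u$ near $u^*$ with $H(u,\varepsilon)=u^*$. Note that $u_t=0$ exactly when $y^t_N=0$.

For small $\varepsilon$, the numbers $\gamma_j:=\mu_j-\varepsilon u_j$ are distinct, and $\gamma_j\ne\mu_t$ for $j\ne t$. Take the corresponding matrix $C$ from Section 2, and join it to $B$ by the off-diagonal entry $\beta:=\sqrt{M\varepsilon}$. For each $t$ we need a vector $v\in\mathbb R^M$ with

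$$
(\mu_tI-C)v=\beta y^t_Ne_1,\qquad \beta v_1=\rho_t .
$$

If $y^t_N=0$, then $\mu_t=\gamma_t$. An eigenvector of $C$ has nonzero first entry, so a multiple of it works. Otherwise $\mu_t$ is not an eigenvalue of $C$, and the first equation determines $v$. Then

$$
\beta v_1=y^t_N\sum_j\frac{\varepsilon}{\mu_t-\gamma_j}=\frac{y^t_N}{H_t(u,\varepsilon)}=\rho_t.\qquad\square
$$

For the main construction, mark equally spaced rows of a long Toeplitz matrix. A sine wave that vanishes at every $q$th mark has $q$ translates, whose zeros together cover all the marks. The translates share one value of $\mu$, so at most one of them can become an eigenvector. We perturb the diagonal so that their values of $\mu$ separate while their zeros at the marks stay in place. The perturbation comes from linear independence of squared eigenvectors, a familiar tool of inverse spectral theory [10].

**Proposition 5.** *For all positive integers $P$ and $L$, there are Jacobi matrices $A$ of arbitrarily large order and sets $S$ of $L^3+1$ indices with*

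$$
z(A;\,7PL^2,\,S)\ge\tfrac14PL^4 .
$$

*Proof.* Let $\mathcal F$ be the set of fractions $p/q$ in lowest terms with $1\le p\le P$ and $L/4<q\le L$. Among the $PL$ pairs of positive integers $p\le P$, $q\le L$, at most $PL\sum_{\ell\text{ prime}}\ell^{-2}<PL/2$ are not coprime, and at most $PL/4$ have $q\le L/4$. Hence

$$
PL/4\le|\mathcal F|\le PL.
$$

Put $R:=L^3$ and take any integer $D>4PL$. Let $B(a)$ be the Jacobi matrix with rows indexed by $0,\dots,RD$, with diagonal $a$ and with off-diagonal entries $1$. The marked rows are $0,D,\dots,RD$.

*Step 1: independent eigenvalues of blocks.* For $f=p/q\in\mathcal F$ and $0\le s\le R-q$, let $\mu_{f,s}(a)$ be the $p$th largest eigenvalue of $B(a)_{(sD,(s+q)D)}$. Put $\omega_f:=\pi f/D\in(0,\pi/4)$. At $a=0$, this eigenvalue is $2\cos\omega_f$, with eigenvector $\big(\sin(\omega_f(j-sD))\big)_j$. Thus

$$
\frac{\partial\mu_{f,s}}{\partial a_j}(0)=
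\begin{cases}
\dfrac2{qD}\sin^2\big(\omega_f(j-sD)\big)&\text{if }sD<j<(s+q)D,\\[1ex]
0&\text{otherwise.}
\end{cases}
$$

We claim that these gradients are linearly independent. Suppose that a nontrivial combination vanishes, and let $s$ be the least index occurring in it with a nonzero coefficient. Look at the coordinates $j=sD+l$ with $1\le l\le|\mathcal F|<D$. The gradients with larger $s$ vanish there, so

$$
\sum_{f\in\mathcal F}c_f\sin^2(l\omega_f)=0,\qquad l=1,\dots,|\mathcal F|,
$$

for some $c\neq0$. Now $\sin^2(l\omega)$ is a polynomial in $\sin^2\omega$ of degree exactly $l$ and without constant term. Hence $\sum_fc_f(\sin^2\omega_f)^l=0$ for the same values of $l$. The numbers $\sin^2\omega_f$ are distinct and nonzero, so this Vandermonde system forces $c=0$, a contradiction.

*Step 2: separating the translates.* By Step 1, the map $a\mapsto(\mu_{f,s}(a))_{f,s}$ is a submersion at $0$. For small $\varepsilon>0$ there is therefore a diagonal $a$, tending to $0$ with $\varepsilon$, such that

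$$
\mu_{f,s}(a)=2\cos\omega_f+\varepsilon\,(s\bmod q)\qquad\text{for all }f=p/q\text{ and }s.
$$

For $f=p/q\in\mathcal F$ and $\sigma\in\{0,\dots,q-1\}$, put $\mu^{f,\sigma}:=2\cos\omega_f+\varepsilon\sigma$. There are $M\le PL^2$ such numbers, and they are distinct for small $\varepsilon$.

Let $y^{f,\sigma}$ solve (1) in rows $1,\dots,RD-1$ of $B(a)$, with $\mu=\mu^{f,\sigma}$, $y_{\sigma D}=0$ and $y_{\sigma D+1}=1$. Applying Proposition 1 block by block, we see that $y^{f,\sigma}$ vanishes at every marked row $sD$ with $s\equiv\sigma\pmod q$. For each $f$, every marked row is thus a zero of one of the vectors $y^{f,\sigma}$. In total we have at least $(R+1)|\mathcal F|\ge PL^4/4$ zeros in marked rows.

*Step 3: completion.* Apply Proposition 4 at the last row, and then, with the order of indices reversed, at the first row. We obtain a Jacobi matrix $A$ in which every $y^{f,\sigma}$ extends to an eigenvector. Let $S$ consist of the marked rows. The order of $A$ exceeds $D$, so it can be made arbitrarily large.

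It remains to locate the numbers $\mu^{f,\sigma}$ in the spectrum of $A$. Let $\mu$ be the least of them. The eigenvalue of $B(0)_{(0,RD)}$ with index $4PL^2$ is $2\cos\big(4\pi P/(LD)\big)$. It is strictly smaller than every $2\cos\omega_f$, because $f<4P/L$. For small $\varepsilon$, continuity gives

$$
\nu(B(a)_{(0,RD)},\mu)\le4PL^2-1.
$$

This block arises from $A$ by deleting $2M+2$ rows and columns. Hence $\nu(A,\mu)\le6PL^2+1\le7PL^2$, and all the constructed eigenvectors are among the first $7PL^2$. $\square$

Combining the two propositions on zeros gives the main result.

**Theorem 1.** *For all $m\ge2$ and $r\ge1$,*

$$
\frac1{1600}\,m\min\{m,r^{2/3}\}\le Z(m,r)\le\frac32\,m\min\{m,r^{2/3}\}.
$$

*Proof.* The upper bound follows from Proposition 3. Put $\kappa:=\min\{m,r^{2/3}\}$.

If $\kappa<7$, take a Toeplitz Jacobi matrix of odd order $n\ge m$. Its eigenvectors of even index vanish in the middle row, so $Z(m,r)\ge\lfloor m/2\rfloor\ge m\kappa/21$.

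If $\kappa\ge7$, put $L:=\lfloor\sqrt{\kappa/7}\rfloor$ and $P:=\lfloor m/(7L^2)\rfloor$. Both are positive, $L^3+1\le r$ and $7PL^2\le m$. Moreover, $P\ge m/(14L^2)$ and $L^2\ge\kappa/28$. Proposition 5 gives

$$
Z(m,r)\ge\frac{PL^4}4\ge\frac{mL^2}{56}\ge\frac{m\kappa}{1568}.\qquad\square
$$

**Remark 1.** The first $m$ eigenvectors always have $\binom m2$ sign changes in total [4]. By Theorem 1, a fixed positive fraction of them can occur at zeros lying in only $m^{3/2}$ rows, whereas $o(m^{3/2})$ rows never suffice.

## 5 Special case of the whole eigenvector matrix

In Proposition 5, the matrix has more free entries than we prescribe zeros. Now only $2n-1$ entries are available, and each of them has to produce many zeros.

**Theorem 2.** *As $n\to\infty$, the maximum of $z(A)$ over Jacobi matrices of order $n$ satisfies*

$$
\left(\frac4{3\pi}-o(1)\right)n^{3/2}\le\max_A z(A)\le\frac32\,n^{5/3}.
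$$

*Proof.* The upper bound is Proposition 3 with $m=r=n$.

For the lower bound, put $Q:=\pi\sqrt n/3$, and let $\varphi$ be Euler's function. The number of fractions $p/q\in(0,1)$ in lowest terms with $q\le Q$ is

$$
M=\sum_{2\le q\le Q}\varphi(q)\sim\frac{3Q^2}{\pi^2}=\frac n3.
$$

Let $B$ have order $N:=n-M$, zero diagonal and off-diagonal entries $1$. The vector $(\sin(\pi pj/q))_{j=1}^N$ satisfies the eigenvalue equation for $2\cos(\pi p/q)$ in rows $1,\dots,N-1$. Proposition 4 extends all these vectors to eigenvectors of one Jacobi matrix $A$ of order $n$. Therefore

$$
z(A)\ge\sum_{2\le q\le Q}\varphi(q)\left\lfloor\frac Nq\right\rfloor\sim\frac6{\pi^2}NQ\sim\frac4{3\pi}n^{3/2}.\qquad\square
$$

Proposition 4 gives no control over the appended entries. To stay inside prescribed intervals, we use Bernstein–Szegő polynomials instead. For $\alpha_0,\alpha_1,\ldots\in(-1,1)$, define polynomials in $w$ by $\Phi_0=\Phi_0^*=1$ and

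$$
\Phi_{j+1}=w\Phi_j-\alpha_j\Phi_j^*,\qquad \Phi^*_{j+1}=\Phi_j^*-\alpha_jw\Phi_j. \tag{2}
$$

Then $\Phi_j(w)=w^j\Phi_j^*(1/w)$. Write $\mathrm e(\xi):=\exp(2\pi\mathrm i\xi)$.

We need the following classical result [11, Sections 1.5 and 1.7]. Let $h$ be a real polynomial of degree at most $T$, with $h(0)=1$ and with no root in the closed unit disc. Then $h=\Phi_T^*$ for some $\alpha_0,\dots,\alpha_{T-1}\in(-1,1)$, and

$$
\int_0^1\frac{d\xi}{|h(\mathrm e(\xi))|^2}=\prod_{j<T}\frac1{1-\alpha_j^2}. \tag{3}
$$

**Theorem 3.** *Let $0<\delta\le1$ and $n\ge10^5/\delta$. There is a Jacobi matrix of order $n$ with zero diagonal and*

$$
\sum_{j=2}^n(b_j-1)^2\le\delta^2
$$

*such that at least $n/50$ of its eigenvectors have at least $\sqrt{\delta n}/310$ zero entries each.*

*Proof.* Put $N:=n+1$, $\eta:=\delta/60$ and $Q:=10\sqrt{N/\eta}$. Denote by $\|\xi\|$ the distance from $\xi$ to the nearest integer.

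*Step 1: rational frequencies.* Call an integer $k$ *good* if some fraction $\xi_k$ with denominator $q_k\le Q$ satisfies $|N\xi_k-k|\le\eta$. By Dirichlet's approximation theorem, for every $k$ there is a positive integer $q\le Q$ with $\|qk/N\|<1/Q$. If $k$ is not good, then this $q$ satisfies $\|qk/N\|>0$ and $q<N/(\eta Q)$.

Fix $q$. As $k$ runs through the residues modulo $N$, the product $qk$ runs through the multiples of $\gcd(q,N)$, taking each value $\gcd(q,N)$ times. So at most $2N/Q$ residues $k$ have $0<\|qk/N\|<1/Q$. Consequently, at most $2N^2/(\eta Q^2)=N/50$ residues are not good.

Let $K$ be the set of good multiples of $12$ in $[12,N/2-12]$. Then

$$
|K|\ge\frac N{24}-2-\frac N{50}\ge\frac N{50}.
$$

The numbers $\xi_k$, $k\in K$, lie in $(0,\frac12)$. Any two points of $X:=\{\pm\xi_k;\ k\in K\}$ are at distance at least $10/N$ modulo $1$.

*Step 2: interpolation.* Put $t:=\lfloor N/4\rfloor\ge N/5$, $T:=2t$ and

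$$
F(w):=\left(\frac{w+w^2+\dots+w^t}{t}\right)^2 .
$$

Then $F(0)=0$, $F(1)=1$ and $|F(\mathrm e(\xi))|\le\min\{1,(2t\|\xi\|)^{-2}\}$. By the spacing of $X$, every $\xi\in X$ satisfies

$$
\sum_{\xi'\in X\setminus\{\xi\}}|F(\mathrm e(\xi-\xi'))|\le2\sum_{j\ge1}(4j)^{-2}<\frac14. \tag{4}
$$

For arbitrary real $\xi$, the sum over all of $X$ is less than $9/4$, since the nearest point on each side contributes at most $1$.

We seek a polynomial $g(w)=\sum_{\xi\in X}c_\xi F(w\,\mathrm e(-\xi))$ with

$$
g(\mathrm e(\pm\xi_k))=\mathrm e\big(\pm\tfrac12(N\xi_k-k)\big)-1,\qquad k\in K.
$$

The right-hand sides have modulus at most $\pi\eta$. By (4), the system is diagonally dominant and has a solution with $|c_\xi|\le\frac43\pi\eta$. Hence $|g|\le3\pi\eta<10\eta$ on the unit circle, and so on the disc. Replacing $g(w)$ by $\frac12\big(g(w)+\overline{g(\bar w)}\big)$ keeps these properties and makes the coefficients real.

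The polynomial $h:=1+g$ has degree at most $T$, has no root in the closed disc, and satisfies $h(0)=1$. At $w_k:=\mathrm e(\xi_k)$ we have

$$
h(w_k)=w_k^N\,\overline{h(w_k)}. \tag{5}
$$

*Step 3: the matrix.* Take $\alpha_0,\dots,\alpha_{T-1}$ with $h=\Phi_T^*$, and put $\alpha_j:=0$ for $j\ge T$. Define $A$ by

$$
a_j:=0,\qquad b_j:=\sqrt{(1-\alpha_{j-1})(1+\alpha_{j-2})}.
$$

The function $1/h-1$ is analytic on the closed disc, vanishes at $0$, and has modulus at most $20\eta$. By Parseval's identity, the integral in (3) is at most $1+(20\eta)^2$. The product in (3) is at least $1+\sum_j\alpha_j^2$, so $\|\alpha\|_2\le20\eta$. Since

$$
|b_j-1|\le|b_j^2-1|\le2|\alpha_{j-1}|+|\alpha_{j-2}|,
$$

we get $\sum_j(b_j-1)^2\le(60\eta)^2=\delta^2$.

*Step 4: the zeros.* We pass to a three-term recurrence in the manner of Delsarte and Genin [3]. Put $U_j:=w\Phi_{j-1}-\Phi^*_{j-1}$. From (2),

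$$
\Phi_j-\Phi_j^*=(1+\alpha_{j-1})U_j,\qquad
U_{j+1}=(w+1)U_j-(1-\alpha_{j-1})\,w\,(\Phi_{j-1}-\Phi^*_{j-1}).
$$

Thus $U_1=w-1$, $U_2=(w+1)U_1$, and $U_{j+1}=(w+1)U_j-b_j^2wU_{j-1}$ for $j\geq2$. Comparison with $\chi_j=\lambda\chi_{j-1}-b_j^2\chi_{j-2}$ gives

$$
U_j(\zeta^2)=(\zeta^2-1)\,\zeta^{j-1}\chi_{j-1}(\zeta+\zeta^{-1}),\qquad 1\le j\le N.
$$

For $j>T$ and $|w|=1$, we have $U_j(w)=w^j\,\overline{h(w)}-h(w)$. By (5), for $k\in K$ and $T<j\le N$,

$$
\chi_{j-1}(2\cos\pi\xi_k)=0\quad\Longleftrightarrow\quad w_k^{\,j}=w_k^N .
$$

The case $j=N$ shows that the distinct numbers $2\cos\pi\xi_k$, $k\in K$, are eigenvalues of $A$. Since $w_k^{q_k}=1$ and $T\le N/2$, the corresponding eigenvector vanishes at $j=N-lq_k$ for every integer $l$ with $0<lq_k<N/2$. As $\eta N\ge1600$, the number of such $l$ is at least

$$
\frac N{2Q}-1=\frac{\sqrt{\eta N}}{20}-1\ge\frac{\sqrt{\eta N}}{40}\ge\frac{\sqrt{\delta n}}{310}.\qquad\square
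$$

**Remark 2.** Fix an interval for the diagonal entries and an interval $[\underline b,\overline b]$ with $0<\underline b<\overline b$ for the off-diagonal entries. Shifting and scaling do not change eigenvectors, so Theorem 3 applies with $\delta=(\overline b-\underline b)/(\overline b+\underline b)$. For all large $n$, the resulting interval matrix contains a matrix $A$ with $z(A)\ge\sqrt\delta\,n^{3/2}/15500$.

## 6 Examples

**Example 1.** For a Toeplitz Jacobi matrix, $x^k_i$ is proportional to $\sin(\pi ik/(n+1))$. Therefore

$$
z(A)=\sum_{k=1}^n\big(\gcd(k,n+1)-1\big).
$$

This is at most $n+1$ times the number of divisors of $n+1$, hence at most $n^{1+o(1)}$. So the midpoint in Remark 2 has far fewer zeros than some of its neighbours.

If $i/(n+1)$ has denominator $q$ in lowest terms, then row $i$ contains $\lfloor m/q\rfloor$ zeros of the first $m$ eigenvectors. Fewer than $q$ rows have a given denominator $q$. Treating $q\le\sqrt r$ and $q>\sqrt r$ separately, we get $z(A;m,S)\le2m\sqrt r$ whenever $|S|\le r$. Toeplitz matrices therefore do not reach the exponent $2/3$ of Theorem 1.

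**Example 2.** Consider

$$
A=\begin{pmatrix}
2&2&0&0&0&0\\
2&-1&2&0&0&0\\
0&2&2&2&0&0\\
0&0&2&-2&2&0\\
0&0&0&2&1&2\\
0&0&0&0&2&-2
\end{pmatrix}.
$$

It has the eigenvalues $\lambda_3=2$ and $\lambda_4=-2$, with eigenvectors proportional to

$$
(2,0,-2,0,2,1)^T,\qquad(1,-2,0,2,0,-2)^T .
$$

Every inner row contains a zero, whereas a Toeplitz Jacobi matrix of order $6$ has none. This is the mechanism of Proposition 5 on a small scale. For a zero diagonal, the waves $(1,0,-1,0,\dots)$ and $(0,1,0,-1,\dots)$ both belong to $\mu=0$. The alternating diagonal $\pm2$ separates their values of $\mu$, and the entries $a_2$ and $a_5$ adjust them to the boundary.

## 7 Conclusion

We determined, up to constant factors, how often $r$ coordinates of the $m$ leading eigenvectors of a Jacobi matrix of unrestricted order can vanish. As a consequence, sufficiently narrow intervals around any Jacobi matrix preserve the signs of all but an $O(n^{-1/3})$ fraction of the eigenvector entries. This holds although a single row or column can be almost half zeros.

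For the whole eigenvector matrix, the gap between $n^{3/2}$ and $n^{5/3}$ remains open. Theorem 1 shows that an improvement of the upper exponent must use the restriction on the order of the matrix.
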